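# Sharp Time-Scale Separation for Nested Loops with Switched Gains: Application to Learn-to-Fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Learn-to-Fly (L2F) framework, the gains of a nested dynamic inversion controller are recomputed whenever the aerodynamic model is updated. This paper asks how much faster each loop must be than the loop around it when updates can occur at any time. The analysis concerns the desired (exactly inverted) dynamics: a scalar chain of integrators under nested proportional loops, with gains bounded above and away from zero. A gain schedule is called $(\rho,\gamma)$-separated if $\rho$ times each inner time constant never exceeds any present or past value of the next outer time constant plus $\gamma$ times the time elapsed since. First, for three or more loops, all such schedules are exponentially stable if and only if $\rho\ge(1+\sqrt{1+\gamma})^2$. In that case the response from rest never overshoots, and no dwell time is needed. Second, for two loops, the exact condition is that an explicit overshoot factor be at most one. For $\gamma=0$, the required ratio is thus about 0.68 for two loops and exactly 4 for more. Finally, the published L2F desired pitch dynamics are shown to be unstable under a periodic sequence of 5 Hz updates. A causal modification of the inner gain makes them stable for every update sequence in the design range.

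## I. Introduction

Flight control laws have long been built from nested loops. Each loop is designed as though the one inside it were instantaneous, and this is justified by making the inner loop several times faster. With constant gains, the outcome can be checked from the closed-loop poles. That check is not enough in the *Learn-to-Fly* (L2F) framework [1], where the gains follow a model identified in flight.

Snyder, Zhao and Hovakimyan [2] treat the resulting desired dynamics as a switched reference model for an $\mathcal L_1$ adaptive controller, and assume a dwell-time condition for its stability. They verify the condition for a dwell time of 2.15 s, but not for the 0.2 s that was flown. Their rate gain is 2.56 times their attitude gain at every instant, and Section V shows that this does not prevent instability. This raises the question of what separation between the loops makes gain updates harmless.

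Several parts of the picture are known. For constant gains, a ratio of 1.47 between adjacent loops gives a Hurwitz polynomial [3], and a ratio of 4 gives real roots [4]. Sufficient inner-loop bandwidths for a fixed dynamic inversion design were derived in [5]. For variable coefficients, Levin [6] and Hartman [7] proved non-oscillation when the frozen roots are real and separated by constants. Together with [4], this covers gains confined to fixed bands that are a factor of 4 apart, and we regard that case as known. Their more general criteria require comparison functions to be supplied.

Exact stability tests for planar switched systems follow from worst-case trajectories [8, 9]. In higher dimensions, switching can destabilize a system whose slow and fast parts are both stable [10, 11]. A recent switched dynamic inversion design [12] still takes time-scale separation as an assumption. To our knowledge, no exact separation threshold has been given for an arbitrary number of loops with switched gains, even for fixed bands.

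**Statement of Contributions.** We study a scalar integrator chain under nested proportional loops, with gains bounded above and away from zero. Separation is measured by a ratio $\rho$ and by a rate $\gamma$ at which past outer gains may be forgotten. The gains may jump, and their ranges may overlap. The contributions are

1. a proof that $\rho\ge(1+\sqrt{1+\gamma})^2$ gives stability, no overshoot from rest, and a step-response bound independent of the number of loops;
2. a proof that, with three or more loops, every smaller ratio admits an unstable schedule;
3. exact thresholds for two loops, and for two loops inside a sufficiently slow third loop whose gain varies within a given factor; and
4. a gain update law that enforces these conditions in L2F.

The thresholds are exact for the class of all separated schedules. An individual schedule may be stable without meeting them. The positivity proof uses the comparison method of non-oscillation theory [13], and the two-loop proof follows the worst-case approach of [8, 9]. The new steps are an induction over loops that survives gain jumps, and a construction that turns any inner overshoot into instability.

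Section II recalls the L2F gain update, and Section III contains the analysis. Section IV gives the modified update law, and Section V evaluates the results for the design in [2].

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1_E$ is the indicator of a set $E$. A linear map between signals is *positive* if it takes nonnegative signals to nonnegative signals. Symbols in Section III are unrelated to the aircraft variables used elsewhere.

## II. Overview of the gain update in Learn-to-Fly

The following features of the system in [2] are relevant here.

**Modeling:** The aerodynamic model is refreshed at 5 Hz. Each refresh yields a desired natural frequency $\omega_n$ for each axis, assumed to lie in $[0.5,20]$ rad/s.

**Control:** With exact inversion, the pitch dynamics are
$$\dot\theta=q,\qquad \dot q=K_q\big(K_\theta(\theta_{cmd}-\theta)-q\big),\tag{1}$$
which consist of two nested loops. The lateral channel has three, closed on ground track, roll angle and roll rate. At small roll angles and constant airspeed, it has the form (3) below after scaling. A first-order lag between commanded and achieved angular acceleration acts as one more loop.

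**Gain update:** The attitude and rate gains are
$$K_\theta=\frac{\omega_n}{2\zeta},\qquad K_q=2\zeta\omega_n,\qquad \zeta=0.8,\tag{2}$$
and similarly in roll. Their ratio is $4\zeta^2=2.56$.

## III. Time-scale separation for nested loops with switched gains

### A. Problem formulation

Consider $n\ge2$ loops, numbered from the outside:
$$\begin{aligned}&c_1=r,\qquad c_{j+1}=k_j(t)(c_j-x_j)\quad(1\le j\le n),\\&\dot x_j=x_{j+1}\quad(j<n),\qquad \dot x_n=c_{n+1},\qquad y=x_1.\end{aligned}\tag{3}$$
The command $r$ is measurable and locally bounded. Eliminating the $c_j$ gives
$$Ly\triangleq y+\sum_{i=1}^n\frac{y^{(i)}}{k_1\cdots k_i}=r.\tag{4}$$
The following assumption holds for every schedule considered.

**Assumption 1.** The gains are piecewise continuous and right-continuous on $[0,\infty)$. They take values in some interval $[\underline k,\bar k]\subset(0,\infty)$, which may depend on the schedule.

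We call (3) *stable* if there are $M,\alpha>0$ such that, for $r=0$, one has $\|x(t)\|\le Me^{-\alpha(t-s)}\|x(s)\|$ for all $t\ge s\ge0$. We call it *unstable* if it has an exponentially growing solution for $r=0$.

**Definition 1.** Let $\rho>0$ and $\gamma\ge0$. The pair $(k_j,k_{j+1})$ is *$(\rho,\gamma)$-separated* if
$$\frac{\rho}{k_{j+1}(t)}\le\frac1{k_j(s)}+\gamma(t-s)\qquad\text{for all }0\le s\le t.\tag{5}$$
A schedule is $(\rho,\gamma)$-separated if every adjacent pair is.

**Remark 1.** Taking $s=t$ gives $k_{j+1}\ge\rho k_j$. For $\gamma=0$, the inner gain must be at least $\rho$ times every past value of the outer gain. This includes fixed bands, where $\inf k_{j+1}\ge\rho\sup k_j$. For $\gamma>0$, the gains may rise abruptly and then decline gradually, any number of times. Increasing $\rho$ makes the class of schedules smaller.

The objective is to find all $(\rho,\gamma)$ for which every separated schedule is stable. Define
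$$\rho^\star\triangleq\big(1+\sqrt{1+\gamma}\big)^2.$$
For $\gamma<\rho<\rho^\star$, define the *overshoot factor*
$$\varepsilon\triangleq\frac{\sqrt{1+\gamma}}{\rho-\gamma}\,e^{-\beta\psi/\nu},\qquad \beta=\frac{\rho-\gamma}2,\quad \nu=\sqrt{\rho-\beta^2},\quad \psi=\arccos\frac{1-\beta}{\sqrt{1+\gamma}}.\tag{6}$$
Note that $(1-\beta)^2+\nu^2=1+\gamma$. Set $\varepsilon=0$ for $\rho\ge\rho^\star$, and $\varepsilon=\infty$ for $\rho\le\gamma$.

For fixed $\gamma$, the factor $\varepsilon$ is continuous on $(\gamma,\rho^\star)$. It tends to $\infty$ at the left end, where $\beta/\nu\to0$. It tends to $0$ at the right end, where $\nu\to0$ and $\psi\to\pi$. Hence increasing $\rho$ can reduce $\varepsilon$ to any smaller positive value.

### B. Loop structure

**Gain envelope:** For a separated pair $(k_j,k_{j+1})$, define $h$ by
$$\frac1{h(t)}=\inf_{0\le s\le t}\Big\{\frac1{k_j(s)}+\gamma(t-s)\Big\}.$$
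The function $1/h(t)-\gamma t$ is right-continuous and nonincreasing. Thus $h$ has locally bounded variation and jumps only upward. Moreover,
$$k_j\le h\le\bar k,\qquad \rho h\le k_{j+1},\qquad dh=-\gamma h^2dt+dm,\tag{7}$$
where $m$ is a nonnegative measure.

**Inner subsystems:** Let $\Sigma_j$ be the part of (3) with state $(x_j,\dots,x_n)$, input $c_j$ and output $x_j$. Let $\mathcal G_j^s$ be its input-output map from zero state at time $s$. Let $e_j(t,s)$ be its output with zero input and state $(1,0,\dots,0)$ at time $s$. By convention, $\mathcal G_{n+1}^s$ is the identity and $e_{n+1}=0$.

The state $(1,0,\dots,0)$ is an equilibrium for the input $1$, so
$$\mathcal G_j^s[1]=1-e_j(\cdot,s).\tag{8}$$
Superposing steps gives, for right-continuous $f$ of locally bounded variation,
$$f(t)-\mathcal G_j^s[f](t)=f(s)e_j(t,s)+\int_{(s,t]}e_j(t,\tau)\,df(\tau).\tag{9}$$
For $j\le n$, force the first state equation of $\Sigma_j$ by a measure $d\vartheta$. Variation of constants then gives
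$$du+\mathcal G_{j+1}^s[k_ju]\,dt=d\vartheta\iff u(t)=e_j(t,s)u(s)+\int_{(s,t]}e_j(t,\tau)\,d\vartheta(\tau).\tag{10}$$
In particular,
$$\mathcal G_j^s[c](t)=\int_s^te_j(t,\tau)\,\mathcal G_{j+1}^s[k_jc](\tau)\,d\tau.\tag{11}$$
Finally, let
$$w_j(t,s)\triangleq\int_s^te_j(t,\tau)e_{j+1}(\tau,s)\,d\tau.$$
For $j<n$, this is the free response of $\Sigma_j$ to a unit initial rate. Also, $w_n=0$.

### C. Stability and performance analysis

We will deduce stability from bounds on the forced response, using a standard argument of Bohl–Perron type. Write $|\cdot|_T$ for the essential supremum of the absolute value on $[s,T]$.

**Lemma 1.** *Suppose there is $M$ such that $|y|_T\le M|r|_T$ whenever $T\ge s\ge0$ and $x(s)=0$. Then (3) is stable.*

*Proof.* Extend a zero-state response by zero to $t<s$. For every $\delta>0$, the Landau–Kolmogorov inequality on a half-line gives
$$|y^{(i)}|_T\le\delta|y^{(n)}|_T+M_\delta|y|_T,\qquad 0<i<n,$$
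with $M_\delta$ independent of $s$ and $T$. The coefficients of $L$ are bounded, and the leading one is bounded away from zero. Taking $\delta$ small therefore yields $\max_{i\le n}|y^{(i)}|_T\le M_1|Ly|_T$.

Apply this to $\tilde y=e^{\alpha(t-s)}y$. The difference $L\tilde y-e^{\alpha(t-s)}Ly$ is bounded by $O(\alpha)\max_{i<n}|\tilde y^{(i)}|$. For small $\alpha>0$, it follows that
$$\max_{i\le n}|\tilde y^{(i)}|_T\le2M_1\,|e^{\alpha(\cdot-s)}Ly|_T.$$
Now let $y$ be a free solution multiplied by $\chi(t-s)$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ on $[1,\infty)$. Then $Ly$ is supported in $[s,s+1]$, and is bounded by a constant times the norm of the free solution's state at $s$. The last inequality gives the required decay. ∎

#### 1. Sufficient separation for any number of loops

Positivity alone does not carry the induction through a gain jump. The next lemma also shows that the free response of each subsystem stays positive when it starts with a sufficiently small negative rate.

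**Lemma 2.** *Let the schedule be $(\rho^\star,\gamma)$-separated, and put $b=\sqrt{1+\gamma}$. For $1\le j\le n$ and $t\ge s\ge0$, the map $\mathcal G_j^s$ is positive, $e_j(t,s)>0$, and*
$$e_j(t,s)\ge b\,k_j(s)\,w_j(t,s)\ge0.\tag{12}$$

*Proof.* The claim holds for $j=n$, because $\Sigma_n$ is a first-order system and $w_n=0$. Let $j<n$, and assume the claim for all larger indices. Put $\rho=\rho^\star$ and $C=1+b$, so that
$$C\ge2,\qquad C^2=\rho,\qquad C+\gamma=Cb.$$
Let $h$ be the envelope of $(k_j,k_{j+1})$. Fix $s$, omit it from $\mathcal G^s$, and fix $\mu\in[0,bh(s)]$. Define
$$\varphi(t)=\exp\Big(-C\int_s^th\Big),\qquad g=h\varphi,\qquad f=h^2\varphi.$$
From (7) and $d(h^2)=(h(t)+h(t^-))\,dh$, we obtain
$$dg=-Cbf\,dt+\varphi\,dm,\qquad df\le2h\varphi\,dm.\tag{13}$$

We first show that
$$v\triangleq\mathcal G_{j+1}[g]+\mu e_{j+1}(\cdot,s)\le Cg.\tag{14}$$
The function $v$ is the output of $\Sigma_{j+1}$ with input $g$ and initial state $(\mu,0,\dots,0)$. Hence $\dot v=\mathcal G_{j+2}[k_{j+1}(g-v)]$.

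Let $u=Cg-v$. Then $u(s)\ge h(s)$ and $g-v=u-bg$. Since $\mathcal G_{j+2}$ is positive and $k_{j+1}g\ge\rho f$,
$$\begin{aligned}du+\mathcal G_{j+2}[k_{j+1}u]\,dt&=C\,dg+b\,\mathcal G_{j+2}[k_{j+1}g]\,dt\\&\ge C\varphi\,dm-\rho b\,\big(f-\mathcal G_{j+2}[f]\big)\,dt.\end{aligned}$$
By (9), (13) and $e_{j+2}\ge0$,
$$f(t)-\mathcal G_{j+2}[f](t)\le h(s)^2e_{j+2}(t,s)+2\int_{(s,t]}e_{j+2}(t,\tau)h(\tau)\varphi(\tau)\,dm(\tau).$$
Apply (10) at index $j+1$, use $e_{j+1}>0$, and exchange the order of integration. This gives
$$\begin{aligned}u(t)\ge{}&h(s)\big[e_{j+1}(t,s)-b\rho h(s)w_{j+1}(t,s)\big]\\&+\int_{(s,t]}\big[Ce_{j+1}(t,\tau)-2b\rho h(\tau)w_{j+1}(t,\tau)\big]\varphi(\tau)\,dm(\tau).\end{aligned}$$
Both brackets are nonnegative, by $C\ge2$, $\rho h\le k_{j+1}$, and (12) at index $j+1$. This proves (14).

Since $-\dot\varphi=Cg$ and $k_j\varphi\le g$, inequality (14) implies
$$\Delta\triangleq-\dot\varphi-\mathcal G_{j+1}[k_j\varphi]-\mu e_{j+1}(\cdot,s)\ge0.$$
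By (10), the function $z=e_j(\cdot,s)-\mu w_j(\cdot,s)$ satisfies
$$\dot z=-\mathcal G_{j+1}[k_jz]-\mu e_{j+1}(\cdot,s),\qquad z(s)=1.$$
Put $q=z/\varphi$. Subtracting $q\dot\varphi$ from $\dot z$ gives, almost everywhere,
$$\varphi(t)\dot q(t)=\Delta(t)+(q(t)-1)\big(\Delta(t)+\mu e_{j+1}(t,s)\big)+\mathcal G_{j+1}\big[k_j\varphi\,(q(t)-q(\cdot))\big](t).$$
Writing the differences of $q$ as integrals of $\dot q$, we obtain
$$\varphi(t)\dot q(t)=\Delta(t)+\int_s^t\Big(\Delta(t)+\mu e_{j+1}(t,s)+\mathcal G_{j+1}[k_j\varphi\mathbf 1_{[s,\tau]}](t)\Big)\dot q(\tau)\,d\tau.$$
This Volterra equation has nonnegative, locally bounded forcing and kernel. Its Neumann series shows that $\dot q\ge0$, so $z\ge\varphi>0$.

The choice $\mu=0$ gives $e_j>0$. Hence $w_j\ge0$, and $\mathcal G_j$ is positive by (11). The choice $\mu=bk_j(s)$ gives (12). ∎

**Theorem 1.** *Let $n\ge2$, and let the schedule be $(\rho,\gamma)$-separated with $\rho\ge\rho^\star$. Then (3) is stable. If $x(s)=(y_0,0,\dots,0)$, the following also hold.*

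*(i) If $y_0$ and all values $r(t)$, $t\ge s$, lie in a closed interval, then $y$ stays in that interval.*

*(ii) If $r\equiv r_0$, then $y$ is monotone and*
$$|y(t)-r_0|\le\tfrac32\,e^{-\lambda(t-s)}|y_0-r_0|,\qquad\lambda=\inf k_1.$$

*Proof.* By Remark 1, Lemma 2 applies. We have $y=y_0e_1(\cdot,s)+\mathcal G_1^s[r]$. Positivity and (8) give (i), and Lemma 1 then gives stability.

For (ii), put $\lambda_j=4^{j-1}\lambda$, so that $k_j\ge\lambda_j$. Since $\partial_te_j=-\mathcal G_{j+1}^s[k_je_j]\le0$, each $e_j(\cdot,s)$ is nonincreasing. Therefore
$$\partial_te_j\le-\lambda_je_j\,(1-e_{j+1}).$$
If $e_{j+1}\le\frac32e^{-\lambda_{j+1}(t-s)}$, integration gives $e_j\le e^{3/8}e^{-\lambda_j(t-s)}$, and $e^{3/8}<\frac32$. Induction from $e_{n+1}=0$ proves the bound for $e_1$. Finally, $y-r_0=(y_0-r_0)e_1(\cdot,s)$. ∎

**Remark 2.** For gains of the form (2) with $\zeta\ge1$ and differentiable $\omega_n$, the hypothesis holds when
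$$\frac{d}{dt}\frac1{\omega_n}\le2(\zeta-1).$$
The frequency may thus rise at any rate. For $\zeta>1$, equality gives an Euler equation at Kneser's oscillation threshold [14], so the constant is classical for a single smooth pair. Theorem 1 shows that further loops and gain jumps satisfying (5) do not increase it.

#### 2. Worst-case overshoot of two loops

In this subsection, $n=2$ and $0<\varepsilon<\infty$. The worst case is described by the system
$$\xi'=p,\qquad p'=-\rho\xi-(\rho-\gamma)p,\qquad(\xi,p)(0)=(-1,1).\tag{15}$$
Its solution is $\xi(\tau)=\nu^{-1}\sqrt{1+\gamma}\,e^{-\beta\tau}\sin(\nu\tau-\psi)$. It first reaches $\xi=0$ at $\tau=\psi/\nu$, where $p=(\rho-\gamma)\varepsilon$. Until then $p\ge-\xi$, because $(p+\xi)'=(1+\gamma)p>0$ whenever $p=-\xi>0$.

**Lemma 3.** *Let $(k_1,k_2)$ be $(\rho,\gamma)$-separated, with $0<\varepsilon\le1$. There is $\varepsilon'\in(0,\varepsilon)$, depending only on $\rho$, $\gamma$ and $\underline k/\bar k$, with the following property. If $x(s)=(y_0,0)$, and $y_0$ and all values of $r$ lie in $[r_-,r_+]$, then for $t\ge s$,*
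$$r_--\delta\le y(t)\le r_++\delta,\qquad\delta=\frac{\varepsilon'}{1-\varepsilon'}(r_+-r_-).\tag{16}$$

*Proof.* We may assume $r_-<r_+$. Put $\eta=\underline k/\bar k$. Let $F(\xi)=-\xi$ for $\xi\le0$, and $F(\xi)=-\eta\xi$ for $\xi\ge0$.

Continue the solution of (15) into $\xi>0$ by $p'=\rho F(\xi)-(\rho-\gamma)p$. There, $(p+(\rho-\gamma)\xi)'=-\rho\eta\xi<0$. Hence $p$ reaches zero at some $\xi=\varepsilon'\in(0,\varepsilon)$.

Scale this arc by $\ell=r_+-r_-+\delta$, and note that $\varepsilon'\ell=\delta$. The result is the graph of a function $P$ on $[-\ell,\delta]$ with $P\ge F$ and $P(\delta)=0$. On $[-\ell,\delta)$ it satisfies
$$P>0,\qquad\frac{dP}{d\xi}=\frac{\rho F}{P}-(\rho-\gamma).$$

Along a solution of (3), put $\xi=y-r_+$ and $p=\dot y/h$. Since $\eta h\le k_1\le h$, we have $\ddot y\le k_2h(F(\xi)-p)$. While $\dot y>0$, we may use $\xi$ as the independent variable, and $p$ jumps only downward. Where also $p\ge F(\xi)$, the bounds $k_2\ge\rho h$ and $d(1/h)\le\gamma\,dt$ give
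$$dp\le\Big(\frac{\rho F(\xi)}p-(\rho-\gamma)\Big)d\xi.\tag{17}$$

Suppose (16) fails. By symmetry, assume that the first exit is at the upper end. Then there is $t_1$ with $\xi(t_1)>\delta$, $\dot y(t_1)>0$, and $\xi\ge-\ell$ on $[s,t_1]$. Let $t_0$ be the last zero of $\dot y$ before $t_1$. We have $\xi(t_0)<0$, since otherwise $\ddot y\le0$ on $[t_0,t_1]$.

Thus $p<P$ at $t_0$, whereas $p>P$ when $\xi$ passes $\delta$. Since $p$ cannot jump upward, there is $\xi_0<\delta$ with $p=P>0$ at $\xi_0$ and $p>P$ on $(\xi_0,\delta]$. Just beyond $\xi_0$, inequality (17) gives $d(p-P)\le M(p-P)\,d\xi$ for some constant $M$. Gronwall's inequality then gives $p\le P$ there, a contradiction. ∎

To attain the factor $\varepsilon$, we assemble schedules from short pieces. A *block* is a pair of positive step functions on a finite interval $[0,D)$ such that
$$k_1(t)\le\frac1{1+\gamma t},\qquad k_2(t)\ge\frac\rho{1+\gamma t}.\tag{18}$$

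**Lemma 4.** *Every concatenation of blocks satisfies (5). There are finite concatenations, called swings, whose transition matrices for $r=0$ are arbitrarily close to $\operatorname{diag}(-\varepsilon,0)$.*

*Proof.* Let $t$ lie at local time $t'$ in its block, so that $\rho/k_2(t)\le1+\gamma t'$. If $s\le t$ lies in the same block, (18) gives $1/k_1(s)+\gamma(t-s)\ge1+\gamma t'$. If $s$ lies in an earlier block, the same bound follows from $k_1\le1$ and $t-s\ge t'$. This proves (5).

A swing consists of two blocks. The first has length $N^{-1/2}$, with $k_1=1/(1+\gamma N^{-1/2})$ and $k_2=N$. As $N\to\infty$, its transition map tends to $(y,\dot y)\mapsto(y,-y)$. It therefore suffices to find a second block that takes $(-1,1)$ close to $(\varepsilon,0)$.

Start with equality in (18). In the time $\tau=\int_0^t(1+\gamma t')^{-1}dt'$, the variables $\xi=y$ and $p=(1+\gamma t)\dot y$ obey (15). When $y$ reaches zero, set $k_1=0$ and keep $k_2=\rho/(1+\gamma t)$. Then $p'=-(\rho-\gamma)p$, starting from $p=(\rho-\gamma)\varepsilon$. Hence $(y,\dot y)\to(\varepsilon,0)$.

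Stop at a large finite time, and replace the zero gain by a small positive constant. Then approximate $k_1$ from below and $k_2$ from above by step functions. Continuous dependence on the coefficients completes the proof. ∎

#### 3. Exact thresholds

The next theorem shows that the same factor governs two loops and a slow third loop around them.

**Theorem 2.** *Let $\rho>0$ and $\gamma\ge0$.*

*(i) For $n=2$, every $(\rho,\gamma)$-separated schedule is stable if and only if $\varepsilon\le1$.*

*(ii) Let $n=3$, $W>1$ and $W\varepsilon\le1$. For each $(\rho,\gamma)$-separated pair $(k_2,k_3)$, there is $a_0>0$ such that (3) is stable whenever $a\le k_1(t)\le Wa$ for all $t$, with $0<a\le a_0$.*

*(iii) Let $n=3$, $W>1$ and $W\varepsilon>1$. There are a $(\rho,\gamma)$-separated pair $(k_2,k_3)$ and a signal $\kappa(t)\in\{1,W\}$, piecewise constant with a common period, such that $k_1=a\kappa$ makes (3) unstable for all sufficiently small $a>0$.*

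*Proof.* (i) Sufficiency follows from Theorem 1 if $\varepsilon=0$, and from Lemmas 3 and 1 otherwise. If $\varepsilon>1$, increase $\rho$ if necessary so that $1<\varepsilon<\infty$. Repeating an accurate swing then gives a Floquet multiplier near $-\varepsilon$.

For (ii) and (iii), write $k_1=a\kappa$, where $1\le\kappa\le W$. Write $\Sigma_2$ as $\dot X=A(t)X+B(t)c_2$, and let $Z$ be a bounded solution of $\dot Z=AZ+B\kappa$. For $r=0$, the substitution $V=X+aZy$ transforms (3) into
$$\dot y=-aZ_1y+V_1,\qquad\dot V=AV+aZV_1-a^2Z_1Zy.\tag{19}$$
The effective outer gain is therefore $aZ_1$, the response of the inner loops to the actual outer gain.

(ii) By (i), $\Sigma_2$ is stable. Take $Z(0)=(1,0)$. Then $Z$ is bounded uniformly in $\kappa$, and Lemma 3 gives
$$Z_1\ge z_0\triangleq\frac{1-W\varepsilon'}{1-\varepsilon'}>0.$$
If $\varepsilon=0$, Theorem 1(i) gives the same bound with $\varepsilon'=0$.

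For small $a$, the system $\dot V=AV+aZV_1$ is stable, with constants independent of $a$ and $\kappa$. Let $\bar y$ and $\bar V$ be the suprema on $[s,T]$ of $|y|$ and $\|V\|$, each weighted by $e^{az_0(t-s)/2}$. Variation of constants in (19) gives, for small $a$,
$$\bar y\le|y(s)|+\frac2{az_0}\bar V,\qquad\bar V\le M\|V(s)\|+Ma^2\bar y,$$
with $M$ independent of $a$, $\kappa$, $s$ and $T$. If $2Ma<z_0$, both quantities are bounded by a constant times $\|x(s)\|$. This proves stability.

(iii) Increase $\rho$ if necessary so that $1/W<\varepsilon<1$. We apply Lemma 4 to the pair $(k_2,k_3)$ and construct a periodic $Z$ whose first component has negative mean. Each period consists of three parts:

1. a hold of length $T_h$, with $\kappa=1$, $k_3=\rho$ and, provisionally, $k_2=0$;
2. a swing with $\kappa=W$;
3. a swing with $\kappa=1$.

For constant $\kappa$, the difference $Z-(\kappa,0)$ evolves freely. If the swing matrix were exactly $\operatorname{diag}(-\varepsilon,0)$, the two swings would act as
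$$Z\mapsto Z^*+\operatorname{diag}(\varepsilon^2,0)(Z-Z^*),\qquad Z^*=(-z^*,0),\qquad z^*=\frac{W\varepsilon-1}{1-\varepsilon}>0.$$
This is a contraction in the norm $|Z_1|+|Z_2|/\rho$. After time $t$, the hold acts as
$$Z\mapsto\big(Z_1+Z_2(1-e^{-\rho t})/\rho,\ Z_2e^{-\rho t}\big),$$
which fixes $Z^*$ and is nonexpansive in the same norm.

We can therefore fix a swing so accurate that, for every $T_h$, the period map is a contraction with fixed point within $z^*/2$ of $Z^*$. The corresponding periodic solution has $Z_1\le-z^*/2$ throughout the hold. Its integral over the swings is bounded independently of $T_h$. Choose $T_h$ so large that
$$I\triangleq\int_{\text{period}}Z_1\,dt<0.$$
Now replace $k_2=0$ in the hold by a small positive constant. The hold becomes a block, while the contraction property and $I<0$ persist. By Lemma 4, the pair is separated.

System (19) is now periodic. Without its $a^2$ term it is block triangular, and has the Floquet multiplier $e^{-aI}$. At $a=0$ this multiplier is simple, since the other two lie inside the unit disk. Restoring the $a^2$ term therefore changes it by $O(a^2)$. The resulting multiplier is $1-aI+O(a^2)$, which exceeds $1$ for small $a>0$. ∎

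**Theorem 3.** *Let $n\ge3$, $\rho>0$ and $\gamma\ge0$. Every $(\rho,\gamma)$-separated schedule satisfying Assumption 1 is stable if and only if*
$$\rho\ge\big(1+\sqrt{1+\gamma}\big)^2.$$
*Otherwise there is an unstable separated schedule that is periodic and piecewise constant, and whose frozen systems are all Hurwitz.*

*Proof.* Sufficiency is Theorem 1. Let $\rho<\rho^\star$, so that $\varepsilon>0$.

For $n=3$, apply Theorem 2(iii) with $W>\max\{1,1/\varepsilon\}$. For small $a$, we have $\rho Wa\le\min k_2$, so the outer pair is separated too. We also have $k_1<k_3$, which is the Hurwitz condition for the frozen cubic.

To pass from $n$ loops to $n+1$, add an innermost loop with constant gain $N\ge\rho\max k_n$. On an interval of constant gains, write the old system as $\dot x=\mathcal Ax$, with $c_{n+1}=Kx$. By linear singular perturbation theory [15], as $N\to\infty$ the new transition map over a time $t>0$ tends to
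$$(x,x_{n+1})\mapsto(e^{\mathcal At}x,\ Ke^{\mathcal At}x).$$
The new Floquet multipliers therefore tend to the old ones and zero, so instability persists for large $N$. Each of the finitely many frozen systems has $n$ eigenvalues tending to the old ones, and one tending to $-\infty$. All are thus Hurwitz for large $N$. ∎

**Remark 3.** A periodic $(\rho,0)$-separated schedule satisfies $\inf k_{j+1}\ge\rho\sup k_j$. Hence the factor 4 cannot be lowered even for fixed bands.

Replacing $k_j(t)$ by $k_j(t/T)/T$ preserves both (5) and instability. No dwell time chosen independently of the gain levels can therefore lower the threshold either.

To summarize, two loops tolerate any overshoot factor up to one. Three or more loops tolerate none when their gain ranges are unrestricted, because a drop in an inner gain can hold an overshoot long enough to reverse the average outer feedback. Close to the threshold, this mechanism needs a wide range of outer gains: for $\gamma=0$, Eq. (6) gives $\ln(1/\varepsilon)\sim2\pi/\sqrt{4-\rho}$ as $\rho\uparrow4$.

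## IV. Gain update design for Learn-to-Fly

### A. Inflight gain update

Suppose the modeling module requests gains $\hat k_j[i]$ at times $iT_u$, $i=0,1,\dots$. Apply the outermost request unchanged, so that $k_1[i]=\hat k_1[i]$. For $j=1,\dots,n-1$ in turn, set
$$\begin{aligned}H_j[i]&=\min\Big\{\frac1{k_j[i]},\ \frac1{k_j[i-1]},\ H_j[i-1]+\gamma T_u\Big\},\\k_{j+1}[i]&=\max\Big\{\hat k_{j+1}[i],\ \frac\rho{H_j[i]}\Big\},\end{aligned}\tag{20}$$
with $H_j[0]=1/k_j[0]$. The gains are held between updates.

**Corollary 1.** *Let the requests lie in a compact subinterval of $(0,\infty)$. If $\rho\ge\rho^\star$, or if $n=2$ and $\varepsilon\le1$, then (20) makes (3) stable for every such request sequence.*

*Suppose also that $\hat k_{j+1}\ge\rho\hat k_j$ at every update. Then no gain exceeds its largest request so far. If in addition $\gamma>0$ and the requests become constant, the gains equal the requests after finitely many updates.*

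*Proof.* We have $H_j[i]\ge1/\max_{l\le i}k_j[l]$. Induction on $j$ gives Assumption 1, and also the bound by past requests.

Let $s\le t$ lie in update intervals $l$ and $i$. If $l=i$, then $H_j[i]\le1/k_j(s)$. If $l<i$, then
$$H_j[i]\le H_j[l+1]+\gamma T_u(i-l-1)\le\frac1{k_j(s)}+\gamma(t-s).$$
Since $\rho/k_{j+1}[i]\le H_j[i]$, condition (5) holds, and Theorem 1 or Theorem 2(i) applies.

Once $k_j$ is constant, $H_j$ increases by $\gamma T_u$ per update until it reaches $1/k_j$. Induction on $j$ gives the last claim. ∎

### B. Effect of residual uncertainty

Suppose inversion and adaptive augmentation leave an acceleration error $d(t)$, so that $\dot x_n=c_{n+1}+d$. In (4), this adds $d/(k_1\cdots k_n)$ to the command. Let $y_{\rm id}$ be the response with $d=0$ and the same gains, command and initial state. Under the hypothesis of Theorem 1,
$$|y(t)-y_{\rm id}(t)|\le\sup_{\tau\le t}\frac{|d(\tau)|}{k_1(\tau)\cdots k_n(\tau)}.$$
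For a separated pair with $n=2$ and $\varepsilon<1$, Lemma 3 gives the same bound multiplied by $(1+\varepsilon)/(1-\varepsilon)$. These bounds take $d$ as given. The adaptive loop itself is not analyzed here.

## V. Numerical results

### A. The original update law

Consider (1) and (2) with $\theta_{cmd}=0$. Holding $\omega_n$ for a time $t$ gives the transition matrix
$$e^{-0.8\omega_nt}\begin{bmatrix}\cos\sigma+\frac43\sin\sigma&\frac5{3\omega_n}\sin\sigma\\-\frac{5\omega_n}3\sin\sigma&\cos\sigma-\frac43\sin\sigma\end{bmatrix},\qquad\sigma=0.6\,\omega_nt.$$
Let $\omega_n$ cycle through $5,\ 1,\ 0.5,\ 1$ rad/s, for $0.2,\ 0.2,\ 2,\ 0.2$ s respectively. All switches fall on the 5 Hz grid. Each one is between adjacent members of the frequency partition used in [2].

The product of the four matrices is approximately
$$\begin{bmatrix}-1.1333&0.0658\\0.1045&-0.0250\end{bmatrix},$$
which has an eigenvalue near $-1.139$. The stability certificate sought in [2] for a dwell time of 0.2 s on $[0.5,20]$ rad/s therefore does not exist. This is consistent with the flights reported there, in which the model settled within a few seconds.

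### B. The modified update law

Table 1 evaluates (6) at the flown ratio. Its last column is the factor within which a sufficiently slow outer gain may vary, according to Theorem 2.

**Table 1. Overshoot factor for $\rho=2.56$**

| $\gamma$ | $\varepsilon$ | $1/\varepsilon$ (rounded down) |
|---|---|---|
| 0 | 0.033 | 30.3 |
| 0.5 | 0.155 | 6.43 |
| 1 | 0.412 | 2.43 |
| 1.5 | 0.955 | 1.04 |

With $\rho=2.56$ and $\gamma=1$, the law (20) makes (1) stable for every sequence of frequencies in $[0.5,20]$ rad/s. It applies $K_\theta$ exactly as requested and only delays reductions of $K_q$. Since $1/K_\theta\le3.2$ s, the requested $K_q$ is restored at most 3.2 s after the last change of $\omega_n$.

The guarantee for an arbitrary number of loops requires $\zeta\ge1$ in (2). One may then take $\rho=4\zeta^2$ and $\gamma=4\zeta(\zeta-1)$.

## VI. Conclusions

This paper determines which separation conditions of the form (5) guarantee stability of nested proportional loops on a scalar integrator chain. For two loops the condition is $\varepsilon\le1$. For three or more it is $\rho\ge(1+\sqrt{1+\gamma})^2$, which also excludes overshoot from rest. Either condition can be enforced online without slowing the model updates.

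Future work includes coupled axes with matrix gains, exact thresholds for three or more loops when every gain range is prescribed, and the joint analysis of (20) with the $\mathcal L_1$ augmentation.
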